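# Minimax conditional screening for ultrahigh-dimensional case-cohort data with a small or empty subcohort

Claude

*Autonomous unpublished manuscript*

**Abstract** The case-cohort design measures covariates only on the cases and on a random subcohort. Existing guarantees for conditional screening under this design keep the sampling fraction $\pi$ away from zero. We study every $\pi\in[0,1]$ and allow the failure rate $\rho$ to vanish. We assume a Cox model and a nondegenerate conditioning set of fixed size. We also assume known upper bounds on the covariates and on the $\ell_1$ norm of the coefficients, and a known positive lower bound on the probability of complete follow-up. The signal of a covariate is its partial covariance with the failure indicator, divided by $\rho$. For $n$ subjects and $p\ge n$ covariates, we construct a procedure that has the sure screening property when the active signals exceed a constant multiple of

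$$\sqrt{\frac{\log p}{n\rho}}+\min\left\{\sqrt{\frac{\log p}{n\pi}},\ \sqrt{\frac{\log p}{n\rho^3}}+\frac{\ell}{\rho}\right\},$$

provided this quantity is small. Here $\ell$ measures the dependence of censoring on the covariates. For $\rho\le1/4$ and selected sets of size at most $\sqrt p$, no procedure improves on this order. In particular, when censoring is independent of the covariates, sure screening is possible with no subcohort. For polynomially small signals, no ranking that examines one candidate at a time achieves this gain.

**Keywords** Case-cohort design · Conditional screening · Minimax rate · Rare events · Sure screening property · Ultrahigh-dimensional data

## 1 Introduction

Measuring an expensive exposure on every member of a large cohort is often out of reach. In the case-cohort design of Prentice (1986), covariates are ascertained only for the subjects who fail and for a random subcohort. With a fixed number of covariates, inference can be based on pseudo-likelihood (Self and Prentice 1988), estimating equations (Chen and Lo 1999) or maximum likelihood (Scheike and Martinussen 2004). Nan et al. (2004) derived information bounds, and Ni et al. (2016) treated penalized selection with a diverging number of covariates.

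When the dimension $p$ is far larger than the cohort size $n$, the analysis usually begins with screening (Fan and Lv 2008; Fan and Song 2010). For censored data from a simple random sample, there are marginal Cox procedures (Zhao and Li 2012), joint procedures (Yang et al. 2016) and model-free procedures (e.g., Chen et al. 2026). Marginal utilities can overlook a covariate whose effect is masked by the others. Barut et al. (2016) therefore conditioned on covariates known to be important, and Hong et al. (2018) developed this approach for the Cox model.

For case-cohort data, Zhang et al. (2021b) studied weighted marginal screening. The work closest to ours is Zhang et al. (2021a), who proposed the conditional weighted procedure CWSIS. Suppose there are $q$ conditioning covariates and $a$ further active covariates, whose partial covariances with the failure indicator are at least of order $n^{-\kappa}$, $0<\kappa<1/2$. Their Theorem 1, with the exponent obtained in their proof of Lemma 3, bounds the probability of retaining all active covariates from below by

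$$1-2a(q+1)\exp(-c_3n^{1-2\kappa})-a\epsilon_2. \tag{1}$$

This holds for each fixed $\epsilon_2>0$ and sufficiently large $n$. The last term comes from an $o_p(1)$ remainder and has no rate. The subcohort must also be a nonvanishing fraction of the cohort. The result thus does not say how large a subcohort screening requires, and we know of no lower bound for this question.

We answer it up to constants, using the same measure of signal and a new procedure, conditional calibrated screening (CCS). Under the boundedness and nondegeneracy conditions in Appendix A, we obtain the following.

1. When the sampling fraction and the failure rate stay away from zero, CCS satisfies a bound of the form (1) without the term $a\epsilon_2$. If also $\log p=o(n^{1-2\kappa})$, the size of the selected set is controlled.
2. When censoring is independent of the covariates, the same exponent and range of $p$ hold for every sampling fraction, including zero.
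3. For general sampling fraction, failure rate and censoring dependence, CCS attains the signal boundary displayed in the abstract. This boundary is minimax in order under the restrictions stated there.
4. For polynomially small signals and failure rates at most $1/4$, CWSIS and all other rankings that examine one candidate at a time need a subcohort, even under independent censoring.

The procedure uses the failure times of the cases to reconstruct the covariate moments of the whole cohort. Several of its ingredients have precedents. Finkelstein et al. (1993) fitted proportional hazards models to right-truncated data. Inferring the unobserved part of a population from early and late captures is the removal method (Zippin 1956). Huggins (1989) and Alho (1990) weighted captured subjects by fitted capture probabilities, and Das et al. (2021) corrected the bias of such weights. We also use sample splitting with one-step correction (Chernozhukov et al. 2018), calibration (Deville and Särndal 1992) and prediction bounds over an $\ell_1$ ball (Greenshtein and Ritov 2004). The lower bounds use Fano's method (Tsybakov 2009) and a moment-matching device in the spirit of Wu and Yang (2019).

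Section 2 describes the model and the procedure, and Section 3 gives its guarantees. Section 4 contains the lower bounds and the comparison with existing procedures. Section 5 concludes. Conditions and proofs are collected in the Appendix.

## 2 Conditional calibrated screening for case-cohort data

Let $(T_i,C_i,Z_i)$, $i=1,\dots,n$, be independent copies of a failure time $T$, a censoring time $C$ and a covariate vector $Z\in\mathbb R^p$. The study ends at time $\tau$, so $C\le\tau$. Given $Z$, the times $T$ and $C$ are independent, and $T$ has hazard

$$\lambda(t\mid Z)=\lambda_0(t)\exp(\alpha^TZ),\qquad \Lambda_0(t)=\int_0^t\lambda_0(u)\,du .$$

We observe $X_i=\min(T_i,C_i)$ and $\Delta_i=I(T_i\le C_i)$ for everyone. The subcohort indicators $\xi_i$ are independent Bernoulli variables with mean $\pi\in[0,1]$, independent of everything else. We observe $Z_i$ only if $\Delta_i=1$ or $\xi_i=1$. The law of $Z$, including its mean, is unknown.

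Put $G(t\mid Z)=P(C\ge t\mid Z)$ and $G(t)=P(C\ge t)$. Define

$$\rho=P(\Delta=1)>0,\qquad \ell=\sup_{t\le\tau}E|G(t\mid Z)-G(t)|.$$

Thus $\ell=0$ when censoring is independent of the covariates, and $\ell\le1$ always. The quantities $p,\pi,\rho$ and $\ell$ may vary with $n$.

Let $\mathcal C$ be the known conditioning set, of fixed size $q$. We seek $\mathcal A=\{j\notin\mathcal C:\alpha_j\ne0\}$, whose size is $a$. With $\Sigma=\mathrm{Var}(Z)$ and $m=E(Z\mid\Delta=1)-E(Z)$, define

$$\theta_j=m_j-\Sigma_{j\mathcal C}\Sigma_{\mathcal{CC}}^{-1}m_{\mathcal C},\qquad j\notin\mathcal C. \tag{2}$$

Since $\rho m=\mathrm{Cov}(Z,\Delta)$, the product $\rho\theta_j$ is the partial covariance of $Z_j$ and $\Delta$ given $Z_{\mathcal C}$. It equals the quantity $E[\mathrm{Cov}^*\{Z_j,P(\Delta=1\mid Z)\mid Z_{\mathcal C}\}]$ in the signal condition of Zhang et al. (2021a).

The case mean in (2) is easy to estimate. The difficulty lies in the cohort moments $Eh(Z)$ for $h$ in

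$$\mathcal H=\{Z_j,\ Z_jZ_k:\ 1\le j\le p,\ k\in\mathcal C\}.$$

To see how the cases carry information on them, fix $t_1<\tau$ and $s\in(0,1]$, and put

$$\phi(\eta)=\frac{1-\exp(-se^\eta)}{s},\qquad \Psi(\nu,\eta)=\frac{1-\exp(-\nu se^\eta)}{1-\exp(-se^\eta)} .$$

With $\nu^*=\Lambda_0(t_1)/\Lambda_0(\tau)$ and $\eta^*=\log\{\Lambda_0(\tau)/s\}+\alpha^TZ$, the model gives

$$P(T\le\tau\mid Z)=s\phi(\eta^*),\qquad P(T\le t_1\mid T\le\tau,Z)=\Psi(\nu^*,\eta^*). \tag{3}$$

The second probability can be learned from the cases. The reciprocal of the first reweights the failures to the cohort.

Let $L$ be the constant in Appendix A, and set $M=Le^{L^2}$, $\nu_0=1/(4M^2)$ and $L_1=L+\log(2M)$. Let $\mathcal N$ consist of $\lceil\sqrt n\rceil+1$ equally spaced points from $\nu_0$ to $1-\nu_0$. Split the cohort in advance into parts 0, 1 and 2, whose sizes differ by at most one, and let $\mathbb P_k$ denote the average over part $k$.

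**Step 1.** From part 0, compute the proportion $s$ of cases, the lower median $t_1$ of the observed failure times, and

$$\hat y(t)=\mathbb P_0I(X\ge t),\quad \hat H(t)=\mathbb P_0\{\Delta I(X\le t)\},\quad \hat G(t)=\max\Big\{\frac1L,\ \hat y(t)\exp\Big(\int_0^t\frac{d\hat H}{\hat y}\Big)\Big\}.$$

For the remaining subjects put $V=I(X\le t_1)$, $\omega=\Delta/\{s\hat G(X)\}$ and $\tilde Z=(1,Z^T)^T$. Any average containing the factor $\omega$ needs the covariates of cases only.

**Step 2.** For each $\nu\in\mathcal N$, solve the convex program

$$\hat b_\nu\in\arg\min_{\|b\|_1\le L_1}\ \mathbb P_1\Big[\omega\Big\{\int_0^{b^T\tilde Z}\Psi(\nu,u)\,du-Vb^T\tilde Z\Big\}\Big]. \tag{4}$$

Write $\eta_\nu=\hat b_\nu^T\tilde Z$ and $\psi_\nu=\Psi(\nu,\eta_\nu)$. Let $\hat\nu$ minimize over $\mathcal N$ the criterion

$$Q(\nu)=s^{-2}\,\mathbb P_2\{\omega(V-\psi_\nu)^2\}+\big[\mathbb P_2\{\omega/\phi(\eta_\nu)\}-1\big]^2 .$$

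The first term measures fit. The second asks the reweighted cases to reproduce the known cohort size.

**Step 3.** With all functions evaluated at $(\nu,\eta_\nu)$, define

$$f_{0\nu}=\frac1\phi-\frac{\phi'}{\phi^2}\,\frac{V-\Psi}{\partial_\eta\Psi},\qquad f_{1\nu}=\frac{\phi'}{\phi^2}\,\frac{s\,\partial_\nu\Psi}{\partial_\eta\Psi}.$$

The case-only estimator of $Eh(Z)$ is

$$\tilde\mu(h)=\mathbb P_2\{\omega(f_{0\hat\nu}-\hat g f_{1\hat\nu})h\},\qquad \hat g=\frac{\mathbb P_2(\omega f_{0\hat\nu})-1}{\mathbb P_2(\omega f_{1\hat\nu})}. \tag{5}$$

The residual term in $f_{0\nu}$ removes the first-order error in $\eta_\nu$, and the calibration $\tilde\mu(1)=1$ removes that in $\nu$. If some step is undefined, set $\tilde\mu=0$.

**Step 4.** Choose $x\ge1$. Let $\tilde n=\sum_i\xi_i$, and let $\bar h$ be the subcohort mean of $h$. Define $\hat\mu(h)$ as the point nearest to $\tilde\mu(h)$ in the interval

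$$\big[\bar h-L^2\sqrt{2x/\tilde n},\ \bar h+L^2\sqrt{2x/\tilde n}\big], \tag{6}$$

which is taken to be $\mathbb R$ if $\tilde n=0$. Obtain $\hat\theta_j$ by substituting

$$\hat m_j=\frac{\sum_i\Delta_iZ_{ij}}{\sum_i\Delta_i}-\hat\mu(Z_j),\qquad \hat\Sigma_{jk}=\hat\mu(Z_jZ_k)-\hat\mu(Z_j)\hat\mu(Z_k)$$

into (2), with $\hat\theta_j=0$ if the result is undefined. CCS ranks the candidates by $|\hat\theta_j|$. For a threshold $\gamma$, it selects

$$\hat{\mathcal A}=\{j\notin\mathcal C:|\hat\theta_j|\ge\gamma\}.$$

The default choice is $x=3\log(np)$. The ranking then requires no knowledge of $\rho$, $\ell$, the sparsity or the signal strength.

## 3 Theoretical properties

With the convention $x/0=\infty$, define

$$r_n(x)=\sqrt{\frac{x}{n\rho}}+\min\left\{\sqrt{\frac{x}{n\pi}},\ \sqrt{\frac{x}{n\rho^3}}+\frac\ell\rho\right\},\qquad r_n^0(x)=\sqrt{\frac{x}{n\min(\pi,\rho)}} .$$

Conditions C1–C4 are stated in Appendix A. Conditions C1 and C2 are the boundedness and nondegeneracy assumptions. Condition C3 requires $|\theta_j|\ge\delta$ on $\mathcal A$, where $0<\delta\le1$, and C4 requires $|\theta_j|\le\delta/4$ for the inactive candidates. Throughout, $x\ge1$. The positive constants $c$ and $K$ depend only on $L$ and $q$, and may change from line to line.

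**Lemma 1** *Under C1–C2, suppose that $\varepsilon=\sqrt{x/(n\rho^3)}+\ell/\rho\le c$. With probability at least $1-Knp^2e^{-x}$,*

$$\max_{h\in\mathcal H}|\tilde\mu(h)-Eh(Z)|\le K\varepsilon .$$

This lemma uses no subcohort, no exact sparsity and no restricted eigenvalue condition. In this generality we bound the error of the fitted risk score only by $K\sqrt\varepsilon$. That suffices because the bias of (5) is quadratic in this error.

**Lemma 2** *Assume C1–C2.*

*(i) If $r_n(x)\le c$, then $\max_{j\notin\mathcal C}|\hat\theta_j-\theta_j|\le Kr_n(x)$ with probability at least $1-Knp^2e^{-x}$.*

*(ii) If $r_n^0(x)\le c$, then for each $j\notin\mathcal C$, $|\hat\theta_j-\theta_j|\le Kr_n^0(x)$ with probability at least $1-Ke^{-x}$. This part remains true if $\hat\mu(h)$ is replaced by $\bar h$.*

Let $\Gamma$ be the covariance matrix of the residuals of $(Z_j)_{j\notin\mathcal C}$ after linear regression on $(1,Z_{\mathcal C})$.

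**Theorem 1** (Sure screening) *Assume C1–C3 and take $\gamma=\delta/2$. There is a constant $K_0=K_0(L,q)$ such that the following hold for every $\pi\in[0,1]$.*

*(i) If $\delta\ge K_0r_n(x)$, then*

$$P\Big(\mathcal A\subseteq\hat{\mathcal A}\ \text{ and }\ |\hat{\mathcal A}|\le K_0\lambda_{\max}(\Gamma)/\delta^2\Big)\ge1-K_0np^2e^{-x}.$$

*(ii) If $\delta\ge K_0r_n^0(x)$, then $P(\mathcal A\subseteq\hat{\mathcal A})\ge1-K_0ae^{-x}$.*

To compare with (1), let $\rho$ stay away from zero, let $\delta=c_1n^{-\kappa}$ with $0<\kappa<1/2$, and take $x=c_3n^{1-2\kappa}$ with $c_3$ small. If $\pi$ stays away from zero, part (ii) gives, for large $n$,

$$P(\mathcal A\subseteq\hat{\mathcal A})\ge1-K_0a\exp(-c_3n^{1-2\kappa}).$$

This holds for arbitrary covariate-dependent censoring and has no remainder term. If instead $\ell=o(n^{-\kappa})$ and $\log p=o(n^{1-2\kappa})$, part (i) gives probability at least $1-\exp(-c_3n^{1-2\kappa}/2)$ for large $n$, whatever the value of $\pi$.

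**Theorem 2** (Ranking consistency) *Assume C1–C4 and $\delta\ge K_0r_n(x)$. Then*

$$P\Big(\max_{j\notin\mathcal A\cup\mathcal C}|\hat\theta_j|<\delta/2<\min_{j\in\mathcal A}|\hat\theta_j|\Big)\ge1-K_0np^2e^{-x}.$$

On this event the first $a$ ranked candidates are exactly the active ones. With the default $x$, the exceptional probability is at most $K_0/(n^2p)$.

## 4 Optimality and comparison with existing procedures

Let $\mathcal P(\rho,\ell,\delta,d)$ be the set of laws in Section 2 that satisfy C1–C4, have $a\le d$, have failure rate $\rho$, and have censoring dependence at most $\ell$. A procedure with output $\hat{\mathcal S}$ *fails* if $\mathcal A\not\subseteq\hat{\mathcal S}$ or $|\hat{\mathcal S}|>d$. It may be randomized and may use the values of $\pi,\rho,\ell,\delta$ and $d$.

**Theorem 3** (Minimax lower bound) *Let $\rho\le1/4$, $\pi\in[0,1]$ and $2\le d\le(p-q)/16$. Suppose that $0<\delta\le\min\{1,r_n(x)\}/100$. Then every procedure fails with probability at least $e^{-x/2}/4$ under some law in $\mathcal P(\rho,\ell,\delta,d)$. If $x\le\log\{(p-q)/d\}$, this probability can be replaced by $1/2$.*

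Suppose that $p\ge n$, $d\le\sqrt p$ and $n$ is large. Then $3\log(np)$ and $\log\{(p-q)/d\}$ are both of order $\log p$. Theorems 2 and 3 therefore identify $r_n(\log p)$ as the order of the minimax signal boundary, whenever it is small. The first assertion of Theorem 3 also shows that the order $n^{1-2\kappa}$ of the exponents in Section 3 cannot be improved over this class.

Call a procedure *one-at-a-time* if it retains the $d$ candidates with the largest utilities, and the utility of $j$ is computed only from all $(X_i,\Delta_i,\xi_i)$ and the observed values of $(Z_{i,\mathcal C},Z_{ij})$. Ties are broken by index. This class contains CWSIS, with any choice of weights computed from those data.

**Theorem 4** (Limit of one-at-a-time screening) *Let $\kappa>0$, $\rho\le1/4$ and $2\le d\le(p-q-1)/16$. Suppose that*

$$0<\delta\le n^{-\kappa},\qquad 64\,n\pi\delta^2\le\log\{(p-q-1)/d\}.$$

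*For $n\ge n_0(\kappa)$, every one-at-a-time procedure fails with probability at least $1/2$ under some law in $\mathcal P(\rho,0,\delta,d)$.*

CWSIS is unchanged by translating the covariates, so centering them, as in Zhang et al. (2021a), does not affect this conclusion for CWSIS.

The version of CCS that uses $\bar h$ alone is one-at-a-time. By Lemma 2(ii) and a union bound, it attains the order $r_n^0(\log p)$. Table 1 collects the resulting boundaries.

**Table 1** Order of the signal boundary, for $\rho\le1/4$, $p\ge n$, $2\le d\le\sqrt p$, signals $\delta\le n^{-\kappa}$ and large $n$

| Design | Censoring | All procedures (attained by CCS) | One-at-a-time procedures |
|---|---|---|---|
| $\pi\ge\rho$ | any $\ell$ | $\sqrt{\log p/(n\rho)}$ | the same |
| $\rho^3\le\pi<\rho$ | any $\ell$ | $\sqrt{\log p/(n\pi)}$ | the same |
| $\pi<\rho^3$ | unrestricted | $\sqrt{\log p/(n\pi)}$ | the same |
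| $\pi<\rho^3$ | $\ell=0$ | $\sqrt{\log p/(n\rho^3)}$ | $\sqrt{\log p/(n\pi)}$ |

Under independent censoring, the failure times of the cases are thus worth a subcohort of size of order $n\rho^3$, but only to a procedure that uses the covariates jointly.

**Example** Let $\rho=0.2$, $\ell=0$, $p=n^2$, $\delta=n^{-1/3}$ and $0\le\pi\le n^{-1/2}$. Under C1–C4, CCS recovers $\mathcal A$ exactly with probability tending to one. For large $n$, any one-at-a-time procedure misses an active covariate with probability at least $1/2$ under some such law, even if it retains $\lfloor p/20\rfloor$ candidates.

## 5 Conclusion

For the bounded Cox model considered here, we have determined how the sampling fraction, the failure rate and the censoring mechanism together limit conditional screening. One procedure attains the boundary throughout, without knowing how strongly censoring depends on the covariates.

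The results concern orders of magnitude. The constants grow rapidly with $L$, which must be supplied, and we have not examined numerical performance. The improvement in order over using the subcohort alone occurs only when $\pi\ll\rho^3$. Sharp constants and unbounded covariates remain open. It would also be useful to treat censoring that follows a known model in $Z_{\mathcal C}$, which is at present counted in $\ell$.

## Appendix A: regularity conditions

The constant $L\ge3$ is known.

**C1.** $\max_j|Z_j|\le L$ almost surely, and $\|\alpha\|_1\le L$.

**C2.** $P(X\ge\tau)\ge1/L$ and, if $q\ge1$, $\lambda_{\min}(\Sigma_{\mathcal{CC}})\ge1/L$.

**C3.** $|\theta_j|\ge\delta$ for all $j\in\mathcal A$, where $0<\delta\le1$.

**C4.** $|\theta_j|\le\delta/4$ for all $j\notin\mathcal A\cup\mathcal C$.

Condition C1 is contained in conditions C3 and C5 of Zhang et al. (2021a). Condition C2 is a uniform version of their follow-up condition and of the invertibility used in their conditional linear covariance. Condition C3 is their signal condition when $\rho\delta$ is of order $n^{-\kappa}$.

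Theorem 1 needs no counterpart of their partial orthogonality condition C4, their condition C7 on the estimating equation, or their sampling condition C8. Our C4 is not used in Theorem 1. It holds, for example, if each inactive $Z_j$ is independent of $(T,C)$ given $Z_{\mathcal C}$ and $E(Z_j\mid Z_{\mathcal C})$ is affine.

## Appendix B: lemmas and proofs

We use four standard inequalities, each valid with probability at least $1-2e^{-x}$. Consider $N$ independent and identically distributed observations.

- If they are bounded in absolute value by $B$, their mean is within $B\sqrt{2x/N}$ of its expectation (Hoeffding).
- If they also have variance at most $\sigma^2$, it is within $\sigma\sqrt{2x/N}+2Bx/N$ (Bernstein).
- Their empirical distribution function is uniformly within $\sqrt{x/(2N)}$ of the true one (the DKW inequality; Massart 1990).
- A binomial variable with mean at least $8x$ lies between half and twice its mean (Chernoff).

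All $O(\cdot)$ terms have constants depending only on $L$ and $q$. Write

$$\Lambda=\Lambda_0(\tau),\qquad b^*=(\log(\Lambda/s),\alpha^T)^T,\qquad \phi^*=\phi(\eta^*),\qquad \psi^*=\Psi(\nu^*,\eta^*),$$

and $\zeta=\rho\varepsilon=\sqrt{x/(n\rho)}+\ell$. The assumption $\varepsilon\le c$ makes $\ell$ and $x/(n\rho)$ as small as we need.

Observed failures have subdensity $\lambda_0(t)E\{I(X\ge t)e^{\alpha^TZ}\}$. Hence C1–C2 give, for every interval $B\subseteq[0,\tau]$,

$$M^{-1}\int_B\lambda_0\le P(X\in B,\Delta=1)\le M\int_B\lambda_0 . \tag{7}$$

In particular, $\rho/M\le\Lambda\le M\rho$. The conditional distribution function of $T$ satisfies $dF(t\mid Z)\le M\lambda_0(t)\,dt$.

**Lemma 3** *Uniformly in $s\in(0,1]$, $\nu\in[\nu_0,1-\nu_0]$ and $|\eta|\le LL_1$, the functions $\phi$, $\phi'$, $\partial_\nu\Psi$ and $s^{-1}\partial_\eta\Psi$ lie in $[c,K]$. Moreover,*

$$|\phi''|+|\partial_\nu^2\Psi|+|\partial_\nu\partial_\eta\Psi|+s^{-1}|\partial_\eta^2\Psi|\le K .$$

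*Proof* Put $y=se^\eta\in(0,e^{LL_1}]$. The assertions about $\phi$ follow from $\phi=e^\eta\int_0^1e^{-yv}dv$ and $\phi'=e^{\eta-y}$.

As a function of $(\nu,y)$, $\Psi=\int_0^\nu e^{-yv}dv\big/\int_0^1e^{-yv}dv$ is smooth on the compact set $[\nu_0,1-\nu_0]\times[0,e^{LL_1}]$. On this set $\partial_\nu\Psi>0$ and

$$\partial_y\Psi=\frac{\int_0^\nu\int_\nu^1(v'-v)e^{-y(v+v')}\,dv'\,dv}{\big(\int_0^1e^{-yv}dv\big)^2}>0 .$$

The remaining assertions follow from compactness, $\partial_\eta=y\,\partial_y$ and $cs\le y\le Ks$. ∎

**Lemma 4** *Assume C1–C2 and $\varepsilon\le c$. With probability at least $1-Ke^{-x}$, part 0 satisfies*

$$\frac\rho2\le s\le2\rho,\quad \nu^*\in[\nu_0,1-\nu_0],\quad \|b^*\|_1\le L_1,\quad \sup_{t\le\tau}|\hat G(t)-G(t)|\le K\zeta. \tag{8}$$

*Proof* Chernoff's inequality gives the first assertion. Then (7) gives $|\log(\Lambda/s)|\le\log(2M)$, and hence the third.

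Given their number, the failure times in part 0 are a sample from a continuous law. Since this number is at least $n\rho/8$, the DKW inequality gives $P(X\le t_1\mid\Delta=1)\in[1/4,3/4]$, with $t_1$ held fixed. By (7), both $\Lambda_0(t_1)$ and $\Lambda-\Lambda_0(t_1)$ are at least $\rho/(4M)\ge\nu_0\Lambda$. This is the second assertion.

For the last one, put $S(t)=P(T>t)$, $y_0=SG$ and $H_0(t)=-\int_0^tG\,dS$. Then $y_0\ge L^{-2}$ on $[0,\tau]$, and

$$G(t)=y_0(t)\exp\Big(\int_0^t dH_0/y_0\Big).$$

Conditional independence of $T$ and $C$ gives

$$|P(X\ge t)-y_0(t)|\le\ell,\qquad |P(X\le t,\Delta=1)-H_0(t)|\le M\Lambda\ell .$$

By the DKW inequality, $\hat y-y_0$ and $\hat H-H_0$ are therefore uniformly $O(\zeta)$. In particular, $\hat y\ge L^{-2}/2$ on $[0,\tau]$. Now

$$\int_0^t\frac{d\hat H}{\hat y}-\int_0^t\frac{dH_0}{y_0}=\int_0^t\Big(\frac1{\hat y}-\frac1{y_0}\Big)d\hat H+\int_0^t\frac{d(\hat H-H_0)}{y_0}.$$

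The first term is $O(\zeta)$. So is the second, by integration by parts, because $1/y_0$ is monotone and bounded. Finally, truncation at $1/L$ cannot increase the error, since $G\ge1/L$. ∎

For a bounded function $f(V,Z)$, define

$$\mathcal E(f)=E\big[\phi^*\{\psi^*f(1,Z)+(1-\psi^*)f(0,Z)\}\big].$$

Here and below, fitted quantities are held fixed inside expectations.

**Lemma 5** *Assume C1–C2 and $\varepsilon\le c$, and condition on a part 0 satisfying (8). Let $k\in\{1,2\}$, and let $f$ be chosen independently of part $k$. With probability at least $1-2e^{-x}$,*

$$|\mathbb P_k(\omega f)-\mathcal E(f)|\le K\zeta\|f\|_\infty .$$

*Proof* We have

$$E(\omega f)=s^{-1}E\int_0^\tau f\{I(t\le t_1),Z\}\frac{G(t\mid Z)}{\hat G(t)}\,dF(t\mid Z).$$

By (3), replacing the ratio by one gives $\mathcal E(f)$. The error in doing so is at most $s^{-1}\|f\|_\infty LM\Lambda(\ell+K\zeta)\le K\zeta\|f\|_\infty$. Also $0\le\omega\le2L/\rho$ and $E\omega^2\le4L^2/\rho$. Bernstein's inequality bounds the sampling error by $K\|f\|_\infty\sqrt{x/(n\rho)}$. ∎

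**Lemma 6** *Let $P_j$, $j\in J$, be laws under which $(X,\Delta)$ has the same distribution. Suppose that under $P_j$, given $(X,\Delta)$, the covariates available to a procedure are independent and take values $\pm1$. Suppose that all have conditional mean zero except $Z_j$, whose conditional mean is $\bar z(X,\Delta)$, where $\bar z$ does not depend on $j$ and $\bar z^2\le1/2$. Put*

$$\mathcal I=nE\big[\{\Delta+\pi(1-\Delta)\}\bar z(X,\Delta)^2\big].$$

*If the output satisfies $|\hat{\mathcal S}|\le d\le|J|/16$, then $\max_jP_j(j\notin\hat{\mathcal S})\ge e^{-2\mathcal I}/4$. If also $\mathcal I\le\frac14\log(|J|/d)$, this maximum is at least $1/2$.*

*Proof* Let $P_0$ have the same law of $(X,\Delta)$, with all covariates independent symmetric signs independent of $(X,\Delta)$. The Kullback–Leibler divergence between a sign with mean $\bar z$ and a symmetric sign is at most $\bar z^2$ in either direction. In one direction this is the chi-square bound. In the other it is $-\frac12\log(1-\bar z^2)\le\bar z^2$. By the chain rule, both divergences between the observed-data laws under $P_j$ and $P_0$ are at most $\mathcal I$.

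Draw $j$ uniformly from $J$. Let $\bar P$ and $\bar P_0$ be the joint laws of $j$ and the data when the data come from $P_j$ and $P_0$, respectively. Their divergences are again at most $\mathcal I$. The event $B=\{j\in\hat{\mathcal S}\}$ has $\bar P_0(B)\le d/|J|\le1/16$. The data-processing inequality, applied in each direction, gives

$$\mathcal I\ge\tfrac{15}{16}\log\{1/\bar P(B^c)\}-\log2,\qquad \mathcal I\ge\bar P(B)\log(|J|/d)-\log2 .$$

The first inequality yields $\bar P(B^c)\ge e^{-2\mathcal I}/4$. Under the additional assumption, the second yields $\bar P(B)\le1/2$. ∎

### Proof of Lemma 1

Condition on a part 0 satisfying (8), so that $\zeta/s\le2\varepsilon$. For $\nu\in\mathcal N$, put

$$g_\nu=(\nu-\nu^*)/s,\qquad u_\nu=\eta_\nu-\eta^*,\qquad R_\nu=g_\nu^2+Eu_\nu^2 .$$

Both $\eta_\nu$ and $\eta^*$ lie in $[-LL_1,LL_1]$, so Lemma 3 applies. We shall apply Lemma 5 to $O(p^2)$ functions in part 1 and, conditionally on part 1, to $O(|\mathcal N||\mathcal H|)$ functions in part 2. All these bounds hold together outside an event of probability $Knp^2e^{-x}$.

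*(a) One candidate is accurate.* Let $\nu^\circ$ be a grid point nearest to $\nu^*$. It depends only on part 0, and $|\nu^\circ-\nu^*|\le n^{-1/2}\le\zeta$. For each coordinate of $\tilde Z$, Lemmas 3 and 5 give

$$\mathbb P_1\big[\omega\tilde Z_k\{\Psi(\nu^\circ,\eta^*)-V\}\big]=E\big[\phi^*\tilde Z_k\{\Psi(\nu^\circ,\eta^*)-\psi^*\}\big]+O(\zeta)=O(\zeta).$$

Since $b^*$ is feasible in (4), first-order optimality gives $\mathbb P_1\{\omega(\psi_{\nu^\circ}-V)u_{\nu^\circ}\}\le0$. Using $\partial_\eta\Psi\ge cs$ and $\|\hat b_{\nu^\circ}-b^*\|_1\le2L_1$, we obtain

$$cs\,\mathbb P_1(\omega u_{\nu^\circ}^2)\le\mathbb P_1\big[\omega\{\psi_{\nu^\circ}-\Psi(\nu^\circ,\eta^*)\}u_{\nu^\circ}\big]\le\mathbb P_1\big[\omega\{V-\Psi(\nu^\circ,\eta^*)\}u_{\nu^\circ}\big]\le K\zeta .$$

Apply Lemma 5 to all products $\tilde Z_k\tilde Z_l$. The same $\ell_1$ bound gives $|\mathbb P_1(\omega u_{\nu^\circ}^2)-E(\phi^*u_{\nu^\circ}^2)|\le K\zeta$. Since $\phi^*\ge c$ and $|g_{\nu^\circ}|\le2\varepsilon$, it follows that

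$$R_{\nu^\circ}\le K\varepsilon. \tag{9}$$

*(b) The population criterion identifies both parameters.* Define

$$D_\nu=(\psi_\nu-\psi^*)/s,\qquad N_\nu=E\{\phi^*/\phi(\eta_\nu)\}-1 .$$

Integrating derivatives along line segments and using Lemma 3, we can write

$$D_\nu=B_1g_\nu+B_2u_\nu,\qquad N_\nu=-E(B_3u_\nu),$$

where $B_1,B_2,B_3$ are functions of $Z$ with values in $[c,K]$. Eliminating $u_\nu$ gives

$$g_\nu\,E(B_1B_3/B_2)=N_\nu+E(B_3D_\nu/B_2).$$

Thus $g_\nu^2\le K(N_\nu^2+ED_\nu^2)$. The same bound holds for $Eu_\nu^2$, because $u_\nu=(D_\nu-B_1g_\nu)/B_2$. The reverse bound is immediate, so

$$cR_\nu\le E(\phi^*D_\nu^2)+N_\nu^2\le KR_\nu. \tag{10}$$

*(c) The selected candidate is accurate.* Consider the function

$$s^{-2}\{(V-\psi_\nu)^2-(V-\psi^*)^2\}=s^{-1}D_\nu(\psi_\nu+\psi^*-2V).$$

It is bounded by $K(1+|g_\nu|)/s$, and its value under $\mathcal E$ is $E(\phi^*D_\nu^2)$. Apply Lemma 5 to this function and to $1/\phi(\eta_\nu)$, and note that $|N_\nu|\le K$. With $Q^*=s^{-2}\mathbb P_2\{\omega(V-\psi^*)^2\}$, we get, for all $\nu\in\mathcal N$,

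$$\big|Q(\nu)-Q^*-E(\phi^*D_\nu^2)-N_\nu^2\big|\le K\varepsilon(1+R_\nu^{1/2}).$$

Since $Q(\hat\nu)\le Q(\nu^\circ)$, (9) and (10) imply $R_{\hat\nu}\le K\varepsilon(1+R_{\hat\nu}^{1/2})$. Hence

$$R_{\hat\nu}\le K\varepsilon. \tag{11}$$

*(d) The corrected weights have second-order bias.* Expand about $(\nu,\eta_\nu)$. By Lemma 3,

$$\psi_\nu-\psi^*=sg_\nu\,\partial_\nu\Psi+u_\nu\,\partial_\eta\Psi+O\{s(g_\nu^2+u_\nu^2)\},\qquad \frac1{\phi^*}=\frac1\phi+\frac{\phi'}{\phi^2}u_\nu+O(u_\nu^2).$$

Substituting these into the definition of $f_{0\nu}$ and using $\partial_\eta\Psi\ge cs$ gives

$$\psi^*f_{0\nu}(1,Z)+(1-\psi^*)f_{0\nu}(0,Z)=\frac1{\phi^*}+g_\nu f_{1\nu}+O(g_\nu^2+u_\nu^2).$$

Therefore, for $h\in\mathcal H\cup\{1\}$,

$$\mathcal E(f_{0\nu}h)=Eh(Z)+g_\nu\,\mathcal E(f_{1\nu}h)+O(R_\nu).$$

By Lemma 3, $|f_{0\nu}|\le K/s$ and $c\le f_{1\nu}\le K$. Apply Lemma 5 to $f_{0\nu}h$ and $f_{1\nu}h$ for all $\nu$ and $h$, and then set $\nu=\hat\nu$. By (11),

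$$\mathbb P_2(\omega f_{0\hat\nu}h)=Eh(Z)+g_{\hat\nu}\,\mathbb P_2(\omega f_{1\hat\nu}h)+O(\varepsilon). \tag{12}$$

Lemma 5 also gives $\mathbb P_2(\omega f_{1\hat\nu})\ge c$ and $|\mathbb P_2(\omega f_{1\hat\nu}h)|\le K$. Taking $h=1$ in (12) shows that $\hat g=g_{\hat\nu}+O(\varepsilon)$. Substituting this and (12) into (5) gives $\tilde\mu(h)=Eh(Z)+O(\varepsilon)$, uniformly over $\mathcal H$. ∎

### Proof of Lemma 2

The parameter $\theta_j$ is a function of at most $K$ case means and cohort moments. By C1–C2, this function is Lipschitz with constant $K$ in a neighborhood of radius $c$ of the true values. It suffices to bound the errors in these arguments.

Under either hypothesis, there are at least $n\rho/2$ cases with probability at least $1-2e^{-x}$. Given the failure indicators, Hoeffding's inequality then bounds the error of each case mean by $K\sqrt{x/(n\rho)}$, outside an event of probability $2e^{-x}$.

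Given the subcohort indicators, Hoeffding's inequality shows that the interval (6) contains $Eh(Z)$ with probability at least $1-2e^{-x}$. When it does,

$$|\hat\mu(h)-Eh(Z)|\le\min\big\{2L^2\sqrt{2x/\tilde n},\ |\tilde\mu(h)-Eh(Z)|\big\}. \tag{13}$$

If $r_n^0(x)\le c$, then $\tilde n\ge n\pi/2$ with probability at least $1-2e^{-x}$. The first bound in (13), which also holds for $\bar h$, proves (ii).

For (i), suppose first that the minimum in $r_n(x)$ is attained by its first term. Then $r_n^0(x)\le r_n(x)$, and (ii) with a union bound applies. Otherwise $\varepsilon\le r_n(x)$, and we use the second bound in (13), Lemma 1 and a union bound. ∎

### Proof of Theorems 1 and 2

For $K_0$ large enough, $K_0r_n(x)\le\delta\le1$ and Lemma 2(i) give $\max_j|\hat\theta_j-\theta_j|\le\delta/8$ with the stated probability. On this event, each active candidate has $|\hat\theta_j|\ge7\delta/8$. Under C4, each inactive candidate has $|\hat\theta_j|\le3\delta/8$. This proves Theorem 2 and the inclusion in Theorem 1(i).

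The size bound follows the counting argument of Fan and Song (2010). Let $Z^\perp$ be the residual vector, whose covariance is $\Gamma$. Then $\theta=E\{Z^\perp P(\Delta=1\mid Z)/\rho\}$, and $P(\Delta=1\mid Z)\le M\Lambda\le M^2\rho$. Hence

$$\|\theta\|_2^2\le M^2E|\theta^TZ^\perp|\le M^2\lambda_{\max}(\Gamma)^{1/2}\|\theta\|_2 .$$

Every selected candidate has $|\theta_j|\ge3\delta/8$, so $|\hat{\mathcal A}|\le8M^4\lambda_{\max}(\Gamma)/\delta^2$.

Theorem 1(ii) follows from Lemma 2(ii) and a union bound over $\mathcal A$. ∎

### Proof of Theorem 3

Replacing an output of size greater than $d$ by the empty set, we may assume $|\hat{\mathcal S}|\le d$. Rescale time so that $\tau=1$. Let $J$ be the complement of $\mathcal C$, and put $\beta=4\delta\le0.04$.

Under $P_j$, let $P(Z_j=z)\propto e^{vz}$ for $z=\pm1$, and let $T$ have hazard $\lambda e^{\beta Z_j}$. All other covariates are independent symmetric signs, independent of $(Z_j,T,C)$. Then $\mathcal A=\{j\}$, $\theta_j=m_j$, and C1 and C4 hold. We use two censoring schemes, and in each we choose $\lambda$ so that the failure rate is $\rho$.

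*Administrative censoring.* Let $C=1$ and $v\in\{0,-\beta\}$. The censoring dependence is zero, and C2 holds because $P(X\ge1)\ge3/4$. From $\rho\ge1-\exp(-\lambda e^{-\beta})$ we get $\lambda\sinh\beta\le2\rho\beta\le\beta/2$. Since $e^{\beta z}=\cosh\beta+z\sinh\beta$, Bayes' formula gives

$$\bar z(t,1)=\tanh(v+\beta-\lambda t\sinh\beta),\qquad \bar z(1,0)=\tanh(v-\lambda\sinh\beta).$$

Thus $\theta_j\ge\tanh(v+\beta/2)-\tanh v\ge\beta/4=\delta$, which is C3. The same formulas give

$$\mathcal I\le2n\rho\beta^2\quad(v=0),\qquad \mathcal I\le4n(\rho^3+\pi)\beta^2\quad(v=-\beta). \tag{14}$$

*Covariate-dependent censoring.* Let $v=-\beta$ and $C=\min(1,C')$. Given $Z$, let $C'$ be independent of $T$ with hazard $\lambda e^{-\beta Z_j}$. The total hazard $2\lambda\cosh\beta$ does not depend on $Z_j$, and

$$\rho=\frac{1-\exp(-2\lambda\cosh\beta)}{2\cosh^2\beta}.$$

This equation has a solution $\lambda\le3\rho$. Also $P(X\ge1)=1-2\rho\cosh^2\beta\ge0.49$, so C2 holds.

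Bayes' formula gives $\bar z=0$ for cases, $\bar z=-\tanh2\beta$ for subjects censored before time one, and $\bar z=-\tanh\beta$ for the rest. Hence $\theta_j=\tanh\beta\ge\delta$, and

$$\mathcal I\le4n\pi\beta^2,\qquad \sup_{t\le1}E|G(t\mid Z)-G(t)|\le2\lambda\sinh\beta\le7\rho\beta. \tag{15}$$

*Choice of construction.* The rate $r_n(x)$ is at most the sum of

$$\sqrt{\frac x{n\rho}},\qquad \sqrt{\frac{x}{n\max(\pi,\rho^3)}},\qquad \min\Big\{\sqrt{\frac x{n\pi}},\frac\ell\rho\Big\}.$$

Therefore $\beta$ is at most $0.12$ times one of these three terms. For the first or second term, use administrative censoring with $v=0$ or $v=-\beta$, respectively. For the third, use covariate-dependent censoring, for which $7\rho\beta\le\ell$.

In each case the laws belong to $\mathcal P(\rho,\ell,\delta,d)$, and (14) or (15) gives $\mathcal I\le x/4$. Lemma 6 proves both assertions. ∎

### Proof of Theorem 4

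Take $\tau=1$ and $C=1$. Relabel so that $1\notin\mathcal C$, and let $J$ be the complement of $\mathcal C\cup\{1\}$. Put $k=\lfloor\log_8\{1/(2\delta)\}\rfloor$. Then $k\ge\kappa\log_8n-2$, and we may assume $k\ge2$.

Let $U$ take values in $\{0,\dots,k\}$ with

$$P(U=i)=\frac1{A_k}\binom ki\frac1{1+i/k},$$

where the normalizing constant satisfies $A_k\le2^k$. Put

$$W=1+U/k,\qquad \varsigma=2\delta A_k\binom{2k}k\le2\delta\,8^k\le1 .$$

Under $P_j$, $j\in J$, let $Z_j=\pm1$ with $E(Z_j\mid U)=\varsigma(-1)^U$, and set $Z_1=\log W-Z_j$. The other covariates are independent symmetric signs, independent of $(U,Z_j)$.

Take $\alpha_1=\alpha_j=1$ and all other coefficients zero, with constant baseline hazard $\lambda$. The hazard of $T$ is then $\lambda W$. Choose $\lambda$ to give failure rate $\rho$. Since $W\ge1$, we have $\lambda\le-\log(1-\rho)\le1/3$. Conditions C1, C2 and C4 hold, and $\mathcal A=\{1,j\}$.

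The cohort mean of $Z_j$ is determined by the identity

$$\sum_{i=0}^k\binom ki\frac{(-1)^i}{1+i/k}=k\int_0^1y^{k-1}(1-y)^k\,dy=\binom{2k}k^{-1},$$

which gives $EZ_j=2\delta$.

Among cases failing at time $t$, the law of $U$ is proportional to $\binom kie^{-\lambda ti/k}$. Since $Z_j$ and $T$ are independent given $U$,

$$0\le\bar z(t,1)=\varsigma\tanh^k\Big(\frac{\lambda t}{2k}\Big)\le2\delta\Big(\frac4{3k}\Big)^k\le\delta .$$

Consequently $\theta_j\le-\delta$ and $0\le\bar z(1,0)\le2\delta/(1-\rho)\le8\delta/3$. Both $\log W$ and $P(\Delta=1\mid W)$ increase with $W$, so

$$\theta_1=\rho^{-1}\mathrm{Cov}(\log W,\Delta)-\theta_j\ge\delta .$$

Thus C3 holds, and $P_j\in\mathcal P(\rho,0,\delta,d)$.

If a one-at-a-time procedure retains $j$, then $j$ is among the $d$ highest-ranked members of $J$. That set is computed without $Z_1$, so Lemma 6 applies to it, with

$$\mathcal I\le n\{4/(3k)\}^{2k}+8n\pi\delta^2 .$$

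The first term tends to zero, uniformly over $k\ge\kappa\log_8n-2$. The second is at most $\frac18\log(|J|/d)$ by assumption. Since $|J|/d\ge16$, we have $\mathcal I\le\frac14\log(|J|/d)$ for $n\ge n_0(\kappa)$. Lemma 6 completes the proof. ∎
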